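\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{Union of Subspaces based Classification:\\ The Memory Cost of Accuracy and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest model that can classify a union of subspaces is determined up to a constant factor. For $c$ classes supported on random $d$-dimensional subspaces of $\R^m$, reaching error $\varepsilon$ under perturbations of norm $\gamma$ takes
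\[
\Theta\big(cd\,(\min\{d,\log(c/\varepsilon)\}+\gamma^2m)\big)
\]
bits. The lower bound holds for every architecture and every training procedure, with no smoothness assumption and even at $\gamma=0$. It is attained by a structured analysis dictionary with binary weights that is learned class by class. The main step is a dimension-free inequality of Frankl--R\"odl type for real subspaces. However a sphere is split into two parts, one part contains at most a fraction $e^{-\Omega(d^2)}$ of the $d$-dimensional subspaces. If each subspace may have a small fraction $\varepsilon$ of its points in the other part, the exponent becomes $d\min\{d,\log(1/\varepsilon)\}$.
\end{abstract}

\begin{IEEEkeywords}
Structured analysis dictionary, union of subspaces, model size, robustness, forbidden intersections.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ictionary} methods for image classification rely on the observation that each class lies near a low-dimensional subspace \cite{src,ssc}. They use this union of subspaces (UoS) in one of two ways. Synthesis Dictionary Learning (SDL) stores atoms that reconstruct the data, while Analysis Dictionary Learning (ADL) stores filters whose responses identify the class.

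On the synthesis side, Wright \emph{et al.} \cite{src} used the training samples as atoms, and Ramirez \emph{et al.} \cite{ramirez} learned one dictionary per class. Spanning $c$ classes of dimension $d$ in $\R^m$ in this way takes about $cdm$ numbers. On the analysis side, Gu \emph{et al.} \cite{dpl} learned filter blocks that respond weakly to all classes but one, and Fawzi \emph{et al.} \cite{fawzi} replaced sparse coding by a single thresholding step. Tang \emph{et al.} \cite{sadl} built the UoS structure into ADL through a block-diagonal target representation, with robustness as the aim. Their Structured ADL (SADL) remained accurate when the dictionary was made much smaller, and it could be trained in a distributed manner. Their analysis shows convergence to stationary points, but does not say how far the model can shrink, what robustness costs, or whether another architecture could be smaller.

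The available theory answers neighboring questions. Nokleby \emph{et al.} \cite{nokleby} related the number of distinguishable subspaces to the number of noisy linear features. Heckel \emph{et al.} \cite{heckel} showed that subspace clustering survives a random projection to dimension of order $d$. Chung \emph{et al.} \cite{chung} computed the capacity of linear classifiers for manifolds, and Xu \emph{et al.} \cite{xu} bounded the width at which a random quadratic layer separates subspaces. Among bounds for general architectures, the law of robustness of Bubeck and Sellke \cite{bs} concerns Lipschitz fits to noisy labels, and Brown \emph{et al.} \cite{brown} showed that certain tasks force a learner to memorize its samples.

For a UoS, a general lower bound requires knowing how many subspaces a decision region can hold. Concentration of measure answers this when the regions are far apart, but gives nothing when they touch. Raz \cite{raz} and Klartag and Regev \cite{kr} studied how a single arbitrary set is sampled by a random subspace. The measure of a single set, however, cannot give the bound we need, since an equatorial slab of measure $1/2$ contains a fraction $d^{-O(d)}$ of all $d$-dimensional subspaces. We show that two disjoint regions cannot both behave in this way. The elementary bound $e^{-\Omega(d)}$ for one of the two then improves to the optimal $e^{-\Omega(d^2)}$. Our argument adapts the density increment strategy of Frankl and R\"odl \cite{fr} and uses their theorem at each step. Related questions over finite fields were studied by Sun and Wang \cite{sw} and by Ellis \emph{et al.} \cite{ekl}. To our knowledge, the inequality for real subspaces is new.

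This paper makes three contributions.
\begin{itemize}
\item The optimal model size is found, up to constants, jointly in the number of classes, both dimensions, the error and the robustness radius.
\item A sharp forbidden intersection inequality is proved for real subspaces. It holds in every ambient dimension and tolerates errors.
\item A structured analysis dictionary with binary weights is shown to have optimal size among all classifiers.
\end{itemize}

Section \ref{sec:form} formulates the problem and states the main result. Sections \ref{sec:alg} and \ref{sec:class} give the dictionary and its decision rule. Section \ref{sec:opt} presents the lower bound, Section \ref{sec:comp} draws the consequences for SDL and ADL, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Structured Classification with Limited Memory}\label{sec:form}
\subsection{Notation}
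For a subspace $V$, the uniform probability measure on its unit sphere is $\sigma_V$. We write $\sigma$ when $V$ is the ambient space. A random subspace is uniformly distributed, and a Gaussian matrix has independent $N(0,1)$ entries. The norm $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural, with $\log(1/0)=\infty$. All sets and maps that occur are assumed to be measurable.

The letters $\kappa$ and $C$ denote small and large positive absolute constants, which may change from line to line unless they carry a subscript. \emph{Throughout the paper, $d\ge d_0$ for a sufficiently large absolute constant $d_0$.}

\subsection{Data Model}
The classes are independent random $d$-dimensional subspaces $S_1,\dots,S_c$ of $\R^m$. A classifier is any map $h:\R^m\to\{1,\dots,c\}$. Its robust error is
\begin{equation}
\mathcal R_\gamma(h)=\frac1c\sum_{j=1}^c\sigma_{S_j}\big\{x:\ h(x+e)\neq j\text{ for some }\|e\|\le\gamma\big\},
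\end{equation}
so that $\mathcal R_0$ is the ordinary test error.

\subsection{Model Size}
An architecture with $b$ trainable bits is a family of at most $2^b$ classifiers, fixed before the subspaces are drawn. Let $b^*(\varepsilon,\gamma)$ be the least $b$ for which some such family contains, with probability at least $1/2$, a classifier with $\mathcal R_\gamma\le\varepsilon$. Training data, computation and untrained weights are all unrestricted. Define
\begin{equation}
\Phi=cd\,\Big(\min\Big\{d,\log\frac c\varepsilon\Big\}+\gamma^2m\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $m\ge Cd$, $2\le c\le e^d$, $0\le\varepsilon\le1/32$ and $0\le\gamma\le\kappa$. Then
\[
\kappa\,\Phi\ \le\ b^*(\varepsilon,\gamma)\ \le\ C\,\Phi .
\]
\end{theorem}

The two inequalities follow from Theorems \ref{thm:upper} and \ref{thm:lower}. It is necessary to count bits rather than real parameters. With infinite precision, a single vector orthogonal to $S_j$ and supported on $d+1$ coordinates would already identify class $j$ almost surely at $\gamma=0$.

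\section{Algorithmic Solution}\label{sec:alg}
The construction combines dimension reduction, as in \cite{heckel}, with the sign correlation estimate of one-bit compressed sensing \cite{pv}. Each class receives $t$ atoms, and each atom reads $n$ coordinates, where
\begin{equation}\label{eq:tn}
t=\min\big\{d,\ \lceil4K(\log(c/\varepsilon)+\gamma^2d)\rceil\big\},\qquad
n=\big\lceil K(d+\gamma^2md/t)\big\rceil
\end{equation}
and $K$ is a large absolute constant. We have $n\le m$ as soon as $m\ge4Kd$ and $\gamma^2\le1/(4K)$.

\begin{algorithm}
\caption{Binary Structured Analysis Dictionary}\label{alg}
\begin{algorithmic}[1]
\Require $d$ linearly independent samples from each class, and $t,n$ from \eqref{eq:tn};
\Ensure Analysis dictionary $\Omega$ with blocks $\Omega_1,\dots,\Omega_c\in\R^{t\times m}$;
\For{$j=1,\dots,c$, independently}
\State Compute $S_j$ as the span of the samples of class $j$;
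\State Draw a Gaussian matrix $G_j\in\R^{m\times d}$ conditioned on having range $S_j$;
\State Let $X_j$ be the upper left $n\times t$ block of $G_j$, and set $\Omega_j=[\,\mathrm{sign}(X_j)^T,\ \mathbf 0\,]$;
\EndFor
\end{algorithmic}
\end{algorithm}

Line 3 multiplies a random orthonormal basis of $S_j$ by the square root of an independent Wishart matrix. The classes can be processed on separate machines, and no consensus step is needed.

\section{Classification Procedure}\label{sec:class}
A test signal is encoded as $\Omega x$ and assigned to the block with the most energy,
\begin{equation}\label{eq:rule}
h(x)=\arg\max_j\|\Omega_jx\| .
\end{equation}
The encoded data thus follow a block-diagonal pattern of the kind sought in \cite{sadl}. We read the blocks by their energy, because a linear score changes sign between $x$ and $-x$.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:main}, Algorithm \ref{alg} stores $ctn\le C\Phi$ bits, and with probability at least $1-e^{-d}$ the rule \eqref{eq:rule} satisfies $\mathcal R_\gamma(h)\le\varepsilon$. When $t=d$, it is robustly correct at every unit vector of every class.
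\end{theorem}

The proof is given in Appendix \ref{app:upper}.

\section{Optimality}\label{sec:opt}
\begin{theorem}\label{thm:lower}
Suppose that $m\ge2d$, $c\ge2$, $0\le\varepsilon\le1/32$ and $\gamma\ge0$. Every fixed classifier satisfies
\begin{equation}\label{eq:fixed}
\Pp\big(\mathcal R_\gamma(h)\le\varepsilon\big)\le e^{-\kappa\Phi}.
\end{equation}
Hence an architecture with $b$ bits succeeds with probability at most $2^be^{-\kappa\Phi}$. Moreover, if any training procedure outputs $h$ with $\mathcal R_\gamma(h)\le\varepsilon$ with probability at least $1/2$, then the mutual information obeys $I(h;S_1,\dots,S_c)\ge\frac12\kappa\Phi-\log2$.
\end{theorem}

Appendix \ref{app:lower} derives this from standard estimates and the following inequality, which is the central result of the paper.

\begin{theorem}\label{thm:geo}
Let $m\ge d$, let $A,B$ be any partition of the unit sphere of $\R^m$, and let $S$ be a random $d$-dimensional subspace. For every $0\le\varepsilon<1/2$,
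\begin{equation}\label{eq:geo}
\Pp\big(\sigma_S(B)\le\varepsilon\big)\;\Pp\big(\sigma_S(A)\le\varepsilon\big)
\le\exp\Big(-\kappa d\,\min\Big\{d,\ \log\frac1{4\varepsilon(1-\varepsilon)}\Big\}\Big).
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:geo}, has three stages. We first take $m=2d$ and an exponentially small $\varepsilon$. A subspace lying mostly in $A$ can then rarely meet one lying mostly in $B$. We deduce that the product of the two probabilities grows by a factor $e^{\Omega(d)}$ when we pass to a suitable hyperplane and lower one subspace dimension by one. Repeating this $d/2$ times gives the exponent $d^2$. Next, reverse hypercontractivity transfers the bound to every ambient dimension. Finally, this freedom in the dimension lets us reduce a general $\varepsilon$ to the first case by a majority vote.

The case $\varepsilon=0$ has a purely geometric form.

\begin{cor}\label{cor:fr}
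Let $\cF,\cG$ be families of $d$-dimensional subspaces of $\R^m$ such that $S\cap T=\{0\}$ for all $S\in\cF$ and $T\in\cG$. The product of their uniform measures is at most $e^{-\kappa d^2}$. For every $m\ge2d$, this is optimal up to the value of $\kappa$.
\end{cor}

\section{Comparative Evaluation}\label{sec:comp}
The comparisons below are consequences of Theorem \ref{thm:main} and hold in its range of parameters.

\subsection{Accuracy versus Model Size}
Let $\gamma=0$. For $Ccd\log c\le b\le\kappa cd^2$, the best error achievable with $b$ bits is $\exp(-\Theta(b/(cd)))$. Each further digit of accuracy therefore costs on the order of $d$ bits per class. The error can be made zero with $Ccd^2$ bits, but not with $\kappa cd^2$. The ambient dimension plays no role.

\subsection{Robustness}
Robustness changes the model size by at most a constant factor up to the radius
\[
\gamma_*=\sqrt{\min\{d,\log(c/\varepsilon)\}/m}.
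\]
Beyond this radius the size is of order $cdm\gamma^2$, whatever the target error.

\subsection{Analysis versus Synthesis}
Class-specific synthesis dictionaries hold $cdm$ numbers. Even at one bit per number, this exceeds the size of the dictionary of Algorithm \ref{alg} by a factor of order $1/(\gamma_*^2+\gamma^2)$, and no other classifier saves more than a further constant factor. When $\gamma$ is a constant, every classifier needs on the order of $cdm$ bits, and the advantage disappears.

\section{Conclusion}\label{sec:concl}
We determined the memory needed to classify a random union of subspaces at a prescribed accuracy and robustness, and showed that a structured analysis dictionary attains it. The lower bound comes from the fact that two disjoint decision regions cannot both hold many subspaces.

The constants in our proof are far from sharp. Finding the leading constant in \eqref{eq:geo}, and the optimal size when each class consists of many subspaces, remain open.

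\appendices
\section{Proof of Theorem \ref{thm:geo}}\label{app:geo}
We use the following published facts.

\begin{itemize}
\item[(F1)] \emph{Forbidden intersections} \cite[Thm.~1.4]{fr}. There is $\kappa_0>0$ with the following property. If $N$ is a multiple of $4$, and $\cF,\cG$ are families of subsets of $\{1,\dots,N\}$ with $|F\cap G|\ne N/4$ for all $F\in\cF$ and $G\in\cG$, then $|\cF||\cG|\le4^Ne^{-2\kappa_0N}$.

\item[(F2)] \emph{Reverse hypercontractivity} \cite{borell,mos}. Let $(X_i,Y_i)$ be finitely many independent pairs of jointly normal $N(0,1)$ variables, with correlations in $[0,\rho]$ and $\rho<1$. Then
$\Pp(X\in\mathcal A,\,Y\in\mathcal B)\ge\big(\Pp(X\in\mathcal A)\,\Pp(Y\in\mathcal B)\big)^{1/(1-\rho)}$.

\item[(F3)] \emph{Gaussian volumes} \cite{muirhead}, \cite[Thm.~7.2.1]{schneider}. The volume spanned by the columns of an $n\times k$ Gaussian matrix is independent of their span $H$. It is distributed as a product $\chi_{n-k+1}\cdots\chi_n$ of independent chi variables. For $k=n-1$, conditionally on $H$, the matrix $Y$ of the columns in an orthonormal basis of $H$ has density $|\det Y|/\E|\det Z|$ with respect to the law of a square Gaussian matrix $Z$.

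\item[(F4)] \emph{Principal angles} \cite[Sec.~11.3]{muirhead}. The squared cosines of the principal angles between two independent random $d$-dimensional subspaces of $\R^{2d}$ have density on $[0,1]^d$ proportional to
$\prod_{i<j}|z_i-z_j|\prod_iz_i^{-1/2}(1-z_i)^{-1/2}$.
\end{itemize}

We write $\varphi_n(s)=\varphi_n(0)(1-s^2)^{(n-3)/2}$ for the density of one coordinate of a random unit vector in $\R^n$. Recall that $\varphi_n(0)\sim\sqrt{n/2\pi}$. Three lemmas prepare the density increment.

\begin{lemma}\label{lem:sphere}
For subsets $E,D$ of the unit sphere of $\R^n$, let $f(s)=\Pp(x\in E,\,y\in D)$, where $(x,y)$ is a uniformly random pair of unit vectors with $\langle x,y\rangle=s$. There are $\kappa_1,C_1>0$ such that, for all large $n$,
\[
\sigma(E)\,\sigma(D)\le e^{-\kappa_1n}+e^{C_1n}f(0).
\]
\end{lemma}
\begin{proof}
Let $N$ be the largest multiple of $4$ with $2N\le n$. Let $\mathcal V$ be the set of vectors in $\{\pm N^{-1/2}\}^N$ with zero sum, so that $|\mathcal V|\ge2^N/(N+1)$. Two such vectors are orthogonal exactly when they share $N/4$ positive entries. By (F1), if no orthogonal pair joins two subsets of $\mathcal V$, the product of their densities in $\mathcal V$ is at most $e^{-\kappa_0N}$.

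Draw $R$ uniformly from $O(n)$ and $\lambda$ uniformly from $[-1,1]$. For $u,v\in\mathcal V$ put
\[
x_u=R(u,0,0),\qquad y_v=R(\lambda v,\sqrt{1-\lambda^2}\,v,0).
\]
The product of the densities of $\{u:x_u\in E\}$ and $\{v:y_v\in D\}$ is at most $e^{-\kappa_0N}$ plus the number of orthogonal pairs joining these sets. Taking expectations gives
\[
\E f(\lambda\langle u,v\rangle)\le e^{-\kappa_0N}+4^Nf(0),
\]
where $u,v$ are independent and uniform in $\mathcal V$.

Fix a small $\delta>0$ with $\delta^2\le\kappa_0/2$. The inner product $\langle u,v\rangle$ equals $4i/N-1$ with probability $\binom{N/2}{i}^2/\binom N{N/2}$. Stirling's formula thus gives $\Pp(\langle u,v\rangle\ge\delta)\ge e^{-\delta^2N}$ for large $N$. Given such $u,v$, the variable $\lambda\langle u,v\rangle$ has density at least $1/2$ on $[-\delta,\delta]$. Therefore
\[
\int_{-\delta}^{\delta}f\le2e^{\delta^2N}\big(e^{-\kappa_0N}+4^Nf(0)\big).
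\]
The lemma follows, because $\sigma(E)\sigma(D)=\int f\varphi_n\le\sqrt n\int_{-\delta}^\delta f+2e^{-\delta^2n/2}$.
\end{proof}

\begin{lemma}\label{lem:hyper}
Consider triples $(S,T,H)$ of subspaces of $\R^n$ with fixed dimensions satisfying $\dim S+\dim T=\dim H=n-1$. Under $\Pp$, let $S,T$ be independent and random, and let $H=S+T$. Under $\Pp^*$, let $H$ be random, and let $S,T$ be independent random subspaces of $H$. For each $\tau>0$ there is $\kappa_\tau>0$ such that, for all large $n$ and all events $\mathcal E$,
\[
\Pp(\mathcal E)\le e^{\tau n}\,\Pp^*(\mathcal E)+e^{-\kappa_\tau n^2}.
\]
\end{lemma}
\begin{proof}
Generate $S$ and $T$ from disjoint sets of columns of an $n\times(n-1)$ Gaussian matrix, and let $Y,Z$ be as in (F3). Replacing $Y$ by $Z$ turns $\Pp$ into $\Pp^*$. It therefore suffices to bound the probability that $|\det Y|>e^{\tau n}\E|\det Z|$.

Since $\E\chi_1\ge1/2$ and $\E\chi_i\ge\sqrt{i-1}$, we have $\E|\det Z|\ge\sqrt{n!}/(2n)$. For even $q$ we have $\E\chi_i^q\le(i+q)^{q/2}$, and hence $\E|\det Y|^q\le\big(n!\binom{n+q}q\big)^{q/2}$. By Markov's inequality, the probability is at most
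\[
\Big(2n\tbinom{n+q}{q}^{1/2}e^{-\tau n}\Big)^q .
\]
Take $q=2\lceil\theta n\rceil$, with $\theta=\theta(\tau)>0$ so small that $\binom{n+q}q\le e^{\tau n}$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Let $n=k+l\le3k$ with $k$ large and $l\ge1$. Fix a unit vector $x\in\R^n$. Let $S_0$ be a random $(k-1)$-dimensional subspace, and put $S=S_0+\R x$ and $\Delta=\mathrm{dist}(x,S_0)$. Then $S$ is uniform among the $k$-dimensional subspaces containing $x$, and
\begin{enumerate}
\item $\E[\sigma_{S_0}(B)\mid S]\le2\sigma_S(B)$ for every set $B$;
\item $\Delta$ is independent of $S$, and $\E\Delta^{-l}\le2^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $y$ from $\sigma_{S_0}$. The orthogonal maps fixing $x$ act transitively on the possible $S$, and they preserve $\Delta$ and $\langle x,y\rangle$. Hence $S$ is uniform and independent of these two variables.

Given $S$, the law of $y$ is invariant under the orthogonal maps of $S$ that fix $x$, and $\langle x,y\rangle$ has density $\varphi_n$. The density of $y$ with respect to $\sigma_S$ is therefore $\varphi_n/\varphi_k$ evaluated at $\langle x,y\rangle$. This is at most $\varphi_n(0)/\varphi_k(0)\le2$, which proves 1).

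The variable $\Delta^2$ has the beta law with parameters $(l+1)/2$ and $(k-1)/2$, so
\[
\E\Delta^{-l}=\mathrm B\big(\tfrac12,\tfrac{k-1}2\big)\big/\mathrm B\big(\tfrac{l+1}2,\tfrac{k-1}2\big).
\]
The numerator is at most $\pi$. Integrating over $[1/4,3/4]$ shows that the denominator is at least $2^{3-n}$.
\end{proof}

We now treat the ambient dimension $2d$.

\begin{lemma}\label{lem:square}
There are $L,\kappa_2>0$ such that, for every partition $A,B$ of the unit sphere of $\R^{2d}$ and a random $d$-dimensional subspace $S$,
\[
\Pp\big(\sigma_S(B)\le e^{-Ld}\big)\;\Pp\big(\sigma_S(A)\le e^{-Ld}\big)\le e^{-\kappa_2d^2}.
\]
\end{lemma}
\begin{proof}
Fix the constants
\[
a=\kappa_1/5,\qquad a'=2C_1+\kappa_1,\qquad\tau=a/16,\qquad L=a+a'+3,
\]
and put $\varepsilon_j=4^{d-j}e^{-Ld}$. Given a partition $A,B$ of a sphere, define
\[
\cF_j=\{S:\dim S=j,\ \sigma_S(B)\le\varepsilon_j\},\qquad
\cG_j=\{T:\dim T=j,\ \sigma_T(A)\le\varepsilon_j\}.
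\]
Let $\alpha_j,\beta_j$ be their measures, and let $\alpha_j(H),\beta_j(H)$ be their measures among the subspaces of $H$. Let $M(k,l)$ be the supremum of $\alpha_k\beta_l$ over all partitions of the sphere of $\R^{k+l}$. We must bound $M(d,d)$.

Fix $d/2<k,l\le d$ and a partition in dimension $n=k+l$. Put
\[
M'=\max\{M(k-1,l),\,M(k,l-1)\},\qquad M''=e^{2\tau d}M'+e^{-\kappa_\tau d^2}.
\]
For every hyperplane $H$, both $\alpha_{k-1}(H)\beta_l(H)$ and $\alpha_k(H)\beta_{l-1}(H)$ are at most $M'$. Lemma \ref{lem:hyper} thus gives
\begin{equation}\label{eq:down}
\alpha_{k-1}\beta_l\le M'',\qquad\alpha_k\beta_{l-1}\le M''.
\end{equation}

\noindent\textbf{(1) Intersecting pairs are rare.}
For a unit vector $x$, let $p(x)$ and $p'(x)$ be the measures of $\cF_k$ and $\cG_l$ among the subspaces containing $x$. Since $\varepsilon_{j-1}=4\varepsilon_j$, part 1) of Lemma \ref{lem:anchor} and Markov's inequality give
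\[
p(x)\le2\alpha_{k-1},\qquad p'(x)\le2\beta_{l-1}.
\]
Choosing a random point and then a random subspace through it is equivalent to choosing them in the opposite order. Hence $\int_Bp\,d\sigma\le\varepsilon_k\alpha_k$ and $\int_Ap'\,d\sigma\le\varepsilon_l\beta_l$. Splitting the sphere into $A$ and $B$, and using \eqref{eq:down}, we obtain
\begin{equation}\label{eq:rare}
\int pp'\,d\sigma\le2\varepsilon_l\alpha_{k-1}\beta_l+2\varepsilon_k\alpha_k\beta_{l-1}\le4^{d+1}e^{-Ld}M''.
\end{equation}

\noindent\textbf{(2) Remove one direction.}
Let $S_0$ and $T$ be independent random subspaces of dimensions $k-1$ and $l$. In the space $S_0^\perp$, which has dimension $l+1$, consider
\[
E(S_0)=\{g\in S_0^\perp:\ \|g\|=1,\ S_0+\R g\in\cF_k\}.
\]
Let $\cF^\circ$ be the set of $S_0\in\cF_{k-1}$ with $\sigma_{S_0^\perp}(E(S_0))\ge e^{-ad}$. By Markov's inequality, at least half of the hyperplanes of any member of $\cF_k$ belong to $\cF_{k-1}$. It follows that
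\[
\alpha_k\le2\,\E\big[\one_{\cF_{k-1}}(S_0)\,\sigma_{S_0^\perp}(E(S_0))\big],
\]
and therefore
\begin{equation}\label{eq:split}
\alpha_k\beta_l\le2e^{-ad}M''+2\,\Pp(S_0\in\cF^\circ,\ T\in\cG_l).
\end{equation}
For a hyperplane $H\supset S_0$ of $\R^n$, put $q(S_0,H)=\sigma_{H\cap S_0^\perp}(E(S_0))$. Call $(S_0,H)$ \emph{rich} if $q(S_0,H)\ge e^{-a'd}$, and \emph{poor} otherwise. We split the last probability in \eqref{eq:split} according to the type of $(S_0,H)$, where $H=S_0+T$.

\noindent\textbf{(3) Rich pairs.}
The orthogonal projection $P$ onto $S_0^\perp$ almost surely maps $T$ bijectively onto $H\cap S_0^\perp$. The induced map $x\mapsto Px/\|Px\|$ between the unit spheres has Jacobian $|\det(P|_T)|\,\|Px\|^{-l}\le\|Px\|^{-l}$. Hence
\[
q(S_0,H)\le\int\one_{\cF_k}(S_0+\R x)\,\mathrm{dist}(x,S_0)^{-l}\,d\sigma_T(x).
\]
By part 2) of Lemma \ref{lem:anchor}, the mean of the integrand over $S_0$ is at most $2^np(x)$. Markov's inequality and \eqref{eq:rare} now give
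\begin{equation}\label{eq:rich}
\Pp(T\in\cG_l,\ \text{rich})\le e^{a'd}\,\E\big[\one_{\cG_l}(T)\,q(S_0,H)\big]
\le e^{a'd}4^d\int pp'\,d\sigma\le e^{-ad}M''.
\end{equation}

\noindent\textbf{(4) Poor pairs.}
Fix $S_0\in\cF^\circ$. Apply Lemma \ref{lem:sphere} in $S_0^\perp$, with $E=E(S_0)$ and with $D$ the set of unit normals of the poor hyperplanes. By the definition of poor, $f(0)\le e^{-a'd}$. Thus
\begin{equation}\label{eq:few}
\sigma_{S_0^\perp}(D)\le e^{ad}\big(e^{-\kappa_1d/2}+e^{2C_1d-a'd}\big)\le e^{-ad}.
\end{equation}
Now use the law $\Pp^*$ of Lemma \ref{lem:hyper}. Under this law $S_0$ is uniform, $H$ is uniform among the hyperplanes containing $S_0$, and
\[
\Pp^*(S_0\in\cF^\circ,\ T\in\cG_l,\ \text{poor})=\E^*\big[\one_{\cF^\circ}(S_0)\,\one_{\rm poor}\,\beta_l(H)\big].
\]
By \eqref{eq:few}, the hyperplanes with $\beta_l(H)\le e^{ad/2}\beta_l$ contribute at most $e^{-ad/2}\alpha_{k-1}\beta_l$. The remaining hyperplanes have measure at most $e^{-ad/2}$, because $\E^*\beta_l(H)=\beta_l$. Conditionally on any one of them, the expectation is at most $\alpha_{k-1}(H)\beta_l(H)\le M'$. The total is at most $2e^{-ad/2}M''$, and Lemma \ref{lem:hyper} yields
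\begin{equation}\label{eq:poor}
\Pp(S_0\in\cF^\circ,\ T\in\cG_l,\ \text{poor})\le2e^{2\tau d-ad/2}M''+e^{-\kappa_\tau d^2}.
\end{equation}

\noindent\textbf{(5) Iterate.}
Substituting \eqref{eq:rich} and \eqref{eq:poor} into \eqref{eq:split}, and taking the supremum over partitions, gives
\[
M(k,l)\le8e^{-3ad/8}M''+2e^{-\kappa_\tau d^2}\le e^{-ad/5}M'+3e^{-\kappa_\tau d^2}.
\]
Starting from $(d,d)$, this can be applied $\lfloor d/2\rfloor$ times. Since $M\le1$, we conclude that
\[
M(d,d)\le e^{-ad\lfloor d/2\rfloor/5}+6e^{-\kappa_\tau d^2}\le e^{-\kappa_2d^2}.\qedhere
\]
\end{proof}

The next lemma removes the restriction on the ambient dimension. A cone is a set invariant under positive scaling.

\begin{lemma}\label{lem:any}
Let $A,B$ partition $\R^{n}$ into cones, where $n$ is arbitrary. Define
\begin{align*}
\mathcal A&=\big\{G\in\R^{n\times d}:\ \sigma_{\R^d}\{u:Gu\in B\}\le e^{-Ld}\big\},\\
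\mathcal B&=\big\{G\in\R^{n\times d}:\ \sigma_{\R^d}\{u:Gu\in A\}\le e^{-Ld}\big\}.
\end{align*}
Their Gaussian measures satisfy $\Pp(\mathcal A)\Pp(\mathcal B)\le e^{-\kappa_3d^2}$ for an absolute constant $\kappa_3>0$.
\end{lemma}
\begin{proof}
Let $S,T$ be independent random $d$-dimensional subspaces of $\R^{2d}$, with principal angles $\theta_i$. We first claim that, for $0<\rho<1$,
\begin{equation}\label{eq:gap}
\Pp\big(\max_i\cos\theta_i\le\rho\big)\ \ge\ \rho^{d^2}\,\E\prod_i\sin\theta_i\ \ge\ \tfrac12\rho^{d^2}(2d)^{-d}.
\end{equation}
For the first inequality, substitute $z_i=\rho^2z_i'$ in (F4) and use $(1-\rho^2z_i')^{-1/2}\ge1$. For the second, generate $S,T$ from the two halves of a $2d\times2d$ Gaussian matrix $Z$. Then $|\det Z|$ is the product of $\prod_i\sin\theta_i$ and the volumes of the two halves. These three factors are independent by (F3). Each volume has mean at most $(2d)^{d/2}$, and $\E|\det Z|\ge1/2$. This proves \eqref{eq:gap}.

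Choose orthonormal bases $U,V$ of $S,T$ with $U^TV=\mathrm{diag}(\cos\theta_i)$. Let $\Gamma$ be an independent $n\times2d$ Gaussian matrix. The event $\Gamma U\in\mathcal A$ says that $\sigma_S(\Gamma^{-1}B)\le e^{-Ld}$, and similarly for $\Gamma V\in\mathcal B$. Conditioning on $\Gamma$ and applying Lemma \ref{lem:square} to the preimages of $A$ and $B$, we get
\[
\Pp(\Gamma U\in\mathcal A,\ \Gamma V\in\mathcal B)\le e^{-\kappa_2d^2}.
\]
Condition instead on $S,T$. Corresponding entries of $\Gamma U$ and $\Gamma V$ then form independent normal pairs with correlations $\cos\theta_i$. By (F2) and \eqref{eq:gap}, the same probability is at least
\[
\tfrac12\rho^{d^2}(2d)^{-d}\big(\Pp(\mathcal A)\Pp(\mathcal B)\big)^{1/(1-\rho)}.
\]
The choice $\rho=e^{-\kappa_2/4}$ gives the lemma with $\kappa_3=(1-\rho)\kappa_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Let $\alpha,\beta$ be the two probabilities in \eqref{eq:geo}, and let $s$ be the minimum on its right side. Let $N$ be the least odd integer with $Ns/2\ge Ld+1$. Then $N\le Cd/s$.

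Extend $A,B$ to a partition of $\R^m$ into cones. Partition $(\R^m)^N$ into cones $A',B'$ according to whether the majority of the $N$ blocks lie in $A$ or in $B$. Let $\mathcal A,\mathcal B$ be the sets of Lemma \ref{lem:any} for $A',B'$.

Stack independent $m\times d$ Gaussian matrices $G_1,\dots,G_N$ into a matrix $G$. With probability $\alpha^N$, all their ranges $V_i$ satisfy $\sigma_{V_i}(B)\le\varepsilon$. Condition on such ranges. For a fixed unit vector $u$, the directions of the vectors $G_iu$ are independent, with laws $\sigma_{V_i}$. Chernoff's bound gives
\[
\Pp(Gu\in B'\mid V_1,\dots,V_N)\le\big(4\varepsilon(1-\varepsilon)\big)^{N/2}\le e^{-Ld-1}.
\]
Average over $u$ and apply Markov's inequality. This shows that $G\in\mathcal A$ with conditional probability at least $1/2$. Thus $\Pp(\mathcal A)\ge\alpha^N/2$, and likewise $\Pp(\mathcal B)\ge\beta^N/2$. Lemma \ref{lem:any} gives $(\alpha\beta)^N\le4e^{-\kappa_3d^2}$, so $\alpha\beta\le e^{-\kappa ds}$.
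\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fr}]
By inner regularity we may assume that $\cF$ is compact. Apply Theorem \ref{thm:geo} with $\varepsilon=0$, taking for $A$ the union of the unit spheres of the members of $\cF$.

For optimality, let $\cF$ and $\cG$ be the subspaces on which $\sum_{i\le d}(x_i^2-x_{d+i}^2)$ is positive definite and negative definite, respectively. The projection of a random subspace onto the first $2d$ coordinates is a random subspace of $\R^{2d}$. By \eqref{eq:gap} with $\rho^2=1/2$, each family has measure at least $e^{-Cd^2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix $h$. Let $A_j$ be the set of unit vectors $x$ such that $h(x+e)=j$ for all $\|e\|\le\gamma$. These sets are disjoint, and their mutual distances are at least $2\gamma$. Put
\[
\alpha_j=\Pp\big(\sigma_{S_j}(A_j)\ge1-4\varepsilon\big).
\]
If $\mathcal R_\gamma(h)\le\varepsilon$, at least $3c/4$ classes have error at most $4\varepsilon\le1/8$. By independence,
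\begin{equation}\label{eq:prod}
\Pp(\mathcal R_\gamma(h)\le\varepsilon)\le2^c\max_{|J|\ge3c/4}\ \prod_{j\in J}\alpha_j .
\end{equation}
Every such $J$ has at least two elements, and so contains at least $|J|/3\ge c/4$ disjoint pairs. We bound the product in three ways.

\noindent\textbf{(1) Accuracy.}
For $i\ne j$, apply Theorem \ref{thm:geo} to $A_i$ and its complement, with error $4\varepsilon$. Since $\log(1/(16\varepsilon))\ge\frac15\log(1/\varepsilon)$, we get $\alpha_i\alpha_j\le\exp(-\kappa d\min\{d,\log(1/\varepsilon)\})$. Hence
\begin{equation}\label{eq:b1}
\prod_{j\in J}\alpha_j\le\exp\big(-\kappa cd\min\{d,\log(1/\varepsilon)\}\big).
\end{equation}

\noindent\textbf{(2) Robustness.}
Generate a random subspace $S$ from the first $d$ columns of a random matrix in $SO(m)$. Given $S$, each of these columns has law $\sigma_S$. Let $\mathcal O_j$ be the set of matrices with at least $3d/4$ of these columns in $A_j$. Markov's inequality gives $\Pp(\mathcal O_j)\ge\alpha_j/2$.

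For $i\ne j$, any matrix in $\mathcal O_i$ and any matrix in $\mathcal O_j$ differ by at least $2\gamma$ in at least $d/2$ columns. Their squared Frobenius distance is thus at least $2\gamma^2d$. Two subsets of $SO(m)$ at Frobenius distance $\delta$ have measures whose product is at most $Ce^{-\kappa m\delta^2}$ \cite[Ch.~5]{meckes}. Therefore
\begin{equation}\label{eq:b2}
\prod_{j\in J}\alpha_j\le C^c\exp(-\kappa cd\gamma^2m).
\end{equation}

\noindent\textbf{(3) Number of classes.}
Generate $S$ instead from $d$ independent random unit vectors. As before, at least $3d/4$ of them lie in $A_j$ with probability at least $\alpha_j/2$. Thus $\alpha_j\le2^{d+1}\sigma(A_j)^{3d/4}$. Since $\sum_j\sigma(A_j)\le1$, we have $\prod_{j\in J}\sigma(A_j)\le|J|^{-|J|}$. When $c$ exceeds an absolute constant, this gives
\begin{equation}\label{eq:b3}
\prod_{j\in J}\alpha_j\le\exp(-\kappa cd\log c).
\end{equation}
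For smaller $c$, the bound \eqref{eq:b3} follows from \eqref{eq:b1}.

Insert the geometric mean of \eqref{eq:b1}--\eqref{eq:b3} into \eqref{eq:prod}. The result is $C^ce^{-\kappa\Phi}$, and the factor $C^c$ is absorbed because $\Phi\ge cd$ and $d\ge d_0$. This proves \eqref{eq:fixed}. The statement on architectures is a union bound.

Finally, for a training procedure as in the theorem, the event $\{\mathcal R_\gamma(h)\le\varepsilon\}$ has probability at least $1/2$ under the joint law of $h$ and the subspaces. Under the product of their marginal laws it has probability at most $e^{-\kappa\Phi}$. The data processing inequality for relative entropy gives $I(h;S_1,\dots,S_c)\ge\frac12\kappa\Phi-\log2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
By \eqref{eq:tn}, we have $ctn\le2Kcd(t+\gamma^2m)\le C\Phi$. Since the subspaces are random, the $G_j$ are unconditionally independent Gaussian matrices. We claim that with probability at least $1-e^{-d}$, all singular values of every $G_j$ lie in $[\sqrt m/2,2\sqrt m]$, and for all $i,j$,
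\begin{equation}\label{eq:norms}
\|\Omega_i\|\le C_2\sqrt n,\qquad
\big\|\Omega_iG_j-\one_{\{i=j\}}\,n\sqrt{2/\pi}\,[I_t,\mathbf0]\big\|\le C_2\sqrt{nd},
\end{equation}
where $C_2$ does not depend on $K$.

The bounds on $G_j$ and $\Omega_i$ are the standard singular value estimates for Gaussian and sign matrices \cite[Ch.~4]{vershynin}. For the last bound, fix unit vectors $v\in\R^t$ and $u\in\R^d$. Then $v^T\Omega_iG_ju$ is a sum of $n$ independent terms. Each is a product of two variables of bounded sub-Gaussian norm, and has mean $\one_{\{i=j\}}\sqrt{2/\pi}\,v^T[I_t,\mathbf0]u$. Since $n\ge d$, Bernstein's inequality bounds the deviation by $C_2\sqrt{nd}/2$ except with probability $e^{-10d}$. A union bound over two $1/4$-nets, with at most $9^{2d}$ pairs of points, and over $c^2\le e^{2d}$ pairs of classes proves the claim.

Let $U_j=G_j(G_j^TG_j)^{-1/2}$, which is an orthonormal basis of $S_j$. For large $K$, it follows from \eqref{eq:norms} that all $t$ singular values of $\Omega_jU_j$ are at least $n/(4\sqrt m)$. For $i\neq j$, it gives $\|\Omega_iU_j\|\le2C_2\sqrt{nd/m}$.

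Fix a class $j$, and write its unit vectors as $x=U_jw$. For each $i$, let $\Pi_i$ be the projection onto a $t$-dimensional subspace of $\R^d$ that contains the row space of $\Omega_iU_j$. Suppose that
\begin{equation}\label{eq:good}
\tfrac12\sqrt{t/d}\le\|\Pi_iw\|\le2\sqrt{t/d}\qquad\text{for all }i.
\end{equation}
Put $\nu=n\sqrt{t/(dm)}$. By \eqref{eq:tn}, both $\sqrt{nt/m}$ and $\gamma\sqrt n$ are at most $\nu/\sqrt K$. For $\|e\|\le\gamma$ and $i\ne j$ we therefore have
\[
\|\Omega_j(x+e)\|\ge\Big(\frac18-\frac{C_2}{\sqrt K}\Big)\nu,\qquad
\|\Omega_i(x+e)\|\le\frac{5C_2}{\sqrt K}\,\nu .
\]
For large $K$, the rule \eqref{eq:rule} returns $j$.

If $t=d$, then \eqref{eq:good} holds for every unit vector $w$. Otherwise $t\ge4K\log(c/\varepsilon)$. By the concentration of random projections \cite[Ch.~5]{vershynin}, condition \eqref{eq:good} then fails on a set of measure at most $2ce^{-\kappa t}\le\varepsilon$. \hfill$\square$

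\end{document}
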